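# Censored Quantile Forests Whose Trees Ignore Censoring: Sharp One-Sided Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored quantile regression forest of Li and Bradic grows its trees on the observed time $Y=\min(T,C)$ and uses the censoring indicators only afterwards. Such trees can learn the conditional law of $Y$ while missing the laws of both the survival time $T$ and the censoring time $C$. Existing guarantees, including doubly robust ones, then do not apply. We show that consistency for $Y$ alone still yields a lower prediction bound for $T$. The $\tau$-quantile of one tree has asymptotic coverage at least $1-\tau$. For a forest the sharp guarantee is $(1-\tau)^2$, and two trees suffice to approach it. Splitting on a family of observed responses gives valid lower bounds if and only if that family determines the law of $Y$. Treating censored times as infinite gives upper bounds instead, exactly when $\tau\le 1-1/e$. Finally, doubly robust calibration of lower bounds is in fact triply robust, and it restores the nominal level for the forest.

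*Keywords:* Random forest; Censored quantile regression; Kaplan–Meier estimation; Prediction bounds; Multiple robustness.

## 1 Introduction

A lower bound on a patient's survival time is useful only if it is exceeded as often as promised. When censoring depends on the covariates, this is usually secured by estimating either the survival law or the censoring law well. Both are censored-data problems.

The censored quantile regression forest of Li and Bradic (2019) is attractive because its first step involves no censored-data method. It grows an ordinary regression forest on the observed times. Censoring enters only in a second step, through a locally weighted estimating equation.

This separation has a consequence that seems not to have been examined. Suppose a covariate raises the hazard of the event and lowers the hazard of censoring by the same amount. It has no effect on the observed time, so the trees have no reason to split on it. Every leaf then mixes subjects with different survival laws and different censoring laws. The consistency theorem of Li and Bradic excludes this by assuming that the censoring law is estimated consistently (their Condition 5). We ask what remains without that assumption.

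> If the forest succeeds at the only task it was given, which is to learn the observed time, what does its quantile say about the survival time?

More formally, we observe $n$ independent copies of $(X,Y,\delta)$, where $X\in\mathbb R^p$, $Y=\min(T,C)$ and $\delta=\mathbb 1(T\le C)$. The times $T$ and $C$ are independent given $X$. Write

$$
S_x(t)=\mathbb P(T>t\mid x),\qquad G_x(t)=\mathbb P(C>t\mid x),
$$
$$
H_x(t)=\mathbb P(Y>t\mid x)=S_x(t)G_x(t),\qquad F_x(t)=\mathbb P(Y\le t,\ \delta=1\mid x).
$$

Fix $\tau\in(0,1)$ and put $a=-\log(1-\tau)$. The *coverage* of a bound $\hat q$ is $\mathbb P(T>\hat q(X))$, taken over the data and a new subject $(X,T)$.

The forest quantile can be inconsistent, but its error is controlled on one side.

1. **One leaf.** If the law of $Y$ is constant on a leaf, the population root of the estimating equation has coverage at least $1-\tau$. Homogeneity in a family of observed responses gives this guarantee only if it forces the law of $Y$ to be constant (Theorem 1).
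2. **The other side.** If $F_x$ is constant on the leaf, the inequality reverses. This holds exactly for $\tau\le1-1/e$, and we find the worst case at every level (Theorem 2).
3. **The fitted forest.** Coverage is at least $1-\tau$ for a tree and $(1-\tau)^2$ for a forest, up to explicit remainders governed by the error for $Y$ (Theorem 3). Both constants are sharp. No honesty, shrinking leaves, or regularity of $S_x$ or $G_x$ in $x$ is assumed.
4. **Calibration.** The usual doubly robust calibration gives coverage $1-\tau-o(1)$ when any one of $S$, $G$ and $H$ is estimated consistently (Theorem 4).

### 1.1 Related Work

Forest-weighted Kaplan–Meier curves go back to Hothorn et al. (2004). Li and Bradic (2020) extend their method to generalized forest weights and keep the assumption on the censoring estimator. Zhou and Peng (2024) build censoring into the splits.

The closest analysis is that of Cui et al. (2022). They identify the limit (3) below, show that censoring contaminates it, and obtain consistency under conditions that make the survival law nearly constant on leaves. We study leaves on which this bias does not vanish. Our uniform control of data-dependent leaves is in the spirit of their work and of Wager and Walther (2015).

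The bias of the Kaplan–Meier estimator under dependence is classical. Peterson (1976) gives assumption-free bounds. Slud and Rubinstein (1983) and Link (1989) bound or sign the bias under assumptions on the unobserved dependence. Bladt et al. (2026) show that a pooled Kaplan–Meier limit can lie far outside the range of the curves being pooled. Our conditions concern fully observed responses.

A lower prediction bound for $Y$ is trivially one for $T$, but it can be very conservative. Candès et al. (2023) improve on it when censoring times are observed. Farina et al. (2025), Sesia and Svetnik (2025) and Wang et al. (2026) treat general right censoring. These guarantees are doubly robust: they need a consistent survival model or a consistent censoring model. Theorem 4 uses the same kind of augmented estimator as Farina et al., due to Robins and Rotnitzky (1992). Its first two routes to validity are known. To our knowledge the third is new.

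The exponent 2 in Theorem 3 is related to the factor 2 for averaged p-values (Rüschendorf, 1982). Our proof uses a pairwise comparison reminiscent of the jackknife+ (Barber et al., 2021).

### 1.2 Organization

Section 2 describes the estimator, the basic mechanism and the calibration step. Section 3 states the main theorems. Section 4 gives three examples, one of which establishes sharpness for forests. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Censoring-Blind Forests

Throughout, $S_x$ and $G_x$ are continuous in $t$, so there are no ties. We write $\|\cdot\|$ for the supremum norm in $t$.

### 2.1 Forest weights and the estimating equation

Let $A_b(x)$ be the leaf of tree $b$ that contains $x$. The weights of a forest with $B$ trees are

$$
w_i(x)=\frac1B\sum_{b=1}^B\frac{\mathbb 1\{X_i\in A_b(x)\}}{\#\{j:X_j\in A_b(x)\}} .
$$

We call the forest *blind* if its partitions depend only on $(X_i,Y_i)_{i\le n}$ and independent randomness. Define

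$$
\hat H_x(t)=\sum_i w_i(x)\mathbb 1(Y_i>t),\qquad \hat F_x(t)=\sum_i w_i(x)\delta_i\mathbb 1(Y_i\le t),
$$
$$
\hat S_x(t)=\prod_{i:\,Y_i\le t,\ w_i(x)>0}\Big(1-\frac{w_i(x)}{\hat H_x(Y_i-)}\Big)^{\delta_i}.
$$

Let $\hat G_x$ be the same product with exponents $1-\delta_i$. This is the censoring estimator that Li and Bradic adopt for their experiments. The product of the two curves telescopes, so $\hat S_x\hat G_x=\hat H_x$. Their score therefore factors:

$$
(1-\tau)\hat G_x(t)-\hat H_x(t)=\hat G_x(t)\{1-\tau-\hat S_x(t)\}. \tag{1}
$$

We define $\hat q(x)$ as the first time at which (1) is nonnegative. It is finite, and $\hat q(x)>t$ exactly when $\hat S_x(t)>1-\tau$ and $\hat G_x(t)>0$. Li and Bradic locate the root by minimizing the absolute score. We use the first crossing because (1) has a spurious zero whenever the largest positively weighted observation is censored.

### 2.2 Motivation

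Whenever $H_x(t)>0$, the cumulative hazard of $T$ is

$$
\Lambda_x(t):=-\log S_x(t)=\int_0^t\frac{dF_x}{H_x}. \tag{2}
$$

Consider one leaf containing infinitely many observations, and let expectations be conditional on that leaf. With $\bar H=\mathbb EH_X$ and $\bar F=\mathbb EF_X$, the curve $\hat S$ becomes

$$
S^{\rm KM}(t)=\exp\Big(-\int_0^t\frac{d\bar F}{\bar H}\Big). \tag{3}
$$

We call $q$ a *root* if $\bar H(q)>0$ and $S^{\rm KM}(q)=1-\tau$.

If $S_x$ or $G_x$ is constant on the leaf, then $S^{\rm KM}(t)=\mathbb P(T>t)$. A blind tree aims at neither. At best it makes $H_x$ constant. In that case the denominators in (2) and (3) agree, and for $\bar H(t)>0$ Jensen's inequality gives

$$
S^{\rm KM}(t)=\exp\{\mathbb E\log S_X(t)\}\le\mathbb ES_X(t)=\mathbb P(T>t). \tag{4}
$$

The leaf estimates the geometric mean of its members' survival curves, whereas coverage is their arithmetic mean. The root may be the wrong quantile for every member and still be a valid lower bound for the leaf.

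This argument does not extend directly to a forest, whose quantile varies within each leaf. Section 4.2 shows that coverage can then fall below $1-\tau$.

### 2.3 Calibration algorithm

Let $\hat S_x$ and $\hat G_x$ be any fitted right-continuous survival curves equal to 1 at 0, for example those of Section 2.1. Put $\hat H_x=\hat S_x\hat G_x$ and $d\hat\Lambda_x(t)=-d\hat S_x(t)/\hat S_x(t-)$. The augmented inverse probability weighted estimate of $\mathbb 1(T>q)$ is

$$
\psi(q)=\hat S_X(q)\Big\{1-\frac{\delta\,\mathbb 1(Y\le q)}{\hat H_X(Y)}+\int_{(0,\,q\wedge Y]}\frac{d\hat\Lambda_X}{\hat H_X}\Big\}.
$$

**Algorithm 1.** Fix $h\in(0,1)$.

1. From the training data, form finite candidate bounds $q_1\equiv0,q_2,\dots,q_J$ with $\hat H_x(q_j(x))\ge h$ for all $x$. Truncated forest quantiles at a grid of levels are one choice.
2. Average $\psi(q_j(X))$ over $N$ held-out observations.
3. Return any candidate $q_{\hat\jmath}$ whose average is at least $1-\tau$, typically the largest. The candidate $q_1$ always qualifies.

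## 3 Theoretical Developments

**Condition 1.** Given $X=x$, the variables $T$ and $C$ are independent with values in $(0,\infty]$, the functions $S_x$ and $G_x$ are continuous on $[0,\infty)$, and $Y<\infty$.

Nothing is assumed about the law of $X$, or about the dependence on $x$ beyond measurability. Call a law of $(Y,\delta)$ on $(0,\infty)\times\{0,1\}$ *admissible* if $Y$ has no atoms. Every admissible law arises from independent $T$ and $C$ (Tsiatis, 1975). Indeed, define $S$ by (2), define $G$ likewise with $1-\delta$, and hold both at their limiting values once $H$ reaches zero.

### 3.1 Which responses can be split on?

A regression tree tries to make the conditional mean of its response constant on each leaf. We allow any family $\mathcal R$ of responses $f(Y,\delta)$, with each $f$ measurable and bounded on bounded sets.

Two admissible laws *agree on* $\mathcal R$ if every $f\in\mathcal R$ has the same finite mean under both. In this subsection a *leaf* is any law of $(X,T,C)$ satisfying Condition 1. It is $\mathcal R$-*homogeneous* if the laws of $(Y,\delta)$ given $X=x$ all agree on $\mathcal R$.

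**Theorem 1.** *For each $\tau\in(0,1)$, the following are equivalent.*

*(i) Every root $q$ of every $\mathcal R$-homogeneous leaf satisfies $\mathbb P(T>q)\ge1-\tau$.*

*(ii) Any two admissible laws that agree on $\mathcal R$ give $Y$ the same distribution.*

*If $H_x=H$ throughout a leaf, every root satisfies*

$$
1-\tau\le\mathbb P(T>q)\le1-\{1-H(q)\}\frac{\log(1-\tau)}{\log H(q)}, \tag{5}
$$

*and both bounds are attained. If only $\mathbb E(Y\mid X)$ is constant, $\mathbb P(T>q)$ can be arbitrarily small.*

Thus the indicator $\delta$ may be discarded entirely, but no feature of the law of $Y$ may be. Constancy of $S_x$ or $G_x$ also gives validity. This does not contradict the theorem, because those curves are nonlinear functionals of the observed law.

The interval (5) can be estimated from the leaf, and it is often short. For $\tau=0.1$ and $H(q)=0.72$, coverage lies between $0.900$ and $0.911$. Peterson's lower bound is $0.72$.

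The response $Y$ treats a censored subject as failing at once. The opposite convention sets $Y^+=Y$ if $\delta=1$ and $Y^+=\infty$ otherwise, as in Fine and Gray (1999). The conditional distribution function of $Y^+$ is $F_x$.

**Theorem 2.** *Over all leaves on which $F_x$ does not depend on $x$, and all their roots $q$,*

$$
\sup\mathbb P(T>q)=
\begin{cases}
1-\tau, & \tau\le1-1/e,\\[4pt]
\dfrac{1}{e\log\{1/(1-\tau)\}}, & \tau>1-1/e.
\end{cases}
$$

*The second value is strictly larger than $1-\tau$.*

Leaves homogeneous in $Y$ therefore give valid lower bounds at every level. Leaves homogeneous in $Y^+$ give valid upper bounds up to level $1-1/e\approx0.632$, a range that includes the median. Beyond it the guarantee weakens: a nominal $97.5\%$ upper bound can be exceeded almost $10\%$ of the time.

### 3.2 Coverage of trees and forests

**Condition 2.** Each tree has at most $L$ leaves. Each leaf contains a training point and is an intersection of at most $d$ axis-aligned half-spaces.

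The trees may depend on the data in any way. One may take $d$ to be the smaller of the depth and $2p$. If leaves contain at least $m$ points, one may take $L=\lfloor n/m\rfloor$. Define

$$
\varepsilon=\mathbb E\|\hat H_X-H_X\|,\qquad
\eta=\sqrt{\frac{(d+1)L\log\{2p(n+1)\}}{n}},\qquad \xi=\varepsilon+6\eta .
$$

Here $\varepsilon$ is the error of the ordinary quantile regression forest for the fully observed response $Y$. For a blind forest it does not depend on the law of $\delta$ given $(X,Y)$.

**Theorem 3.** *Assume Conditions 1 and 2. Let $r\in(0,\infty]$, $h\in(0,1)$ and $\beta=\mathbb P\{T<r,\ H_X(T)<h\}$. For a single tree,*

$$
\mathbb P\{T>\hat q(X)\wedge r\}\ge1-\tau-\beta-\frac{4\xi}{h^2}.
$$

*For any number of trees,*

$$
\mathbb P\{T>\hat q(X)\wedge r\}\ge(1-\tau)^2-\beta-\frac{4\sqrt\xi}{\tau h^3}.
$$

Under the usual follow-up condition $H_x(r)\ge h$ for all $x$, we have $\beta=0$.

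For a fixed law no horizon is needed. Suppose $\mathbb P\{T<\infty,\ G_X(T)=0\}=0$ and $\xi\to0$. Take $r=\infty$, let $n\to\infty$, and then let $h\to0$, so that $\beta\to0$. The limit inferior of the coverage of $\hat q$ itself is then at least $1-\tau$ for a tree and $(1-\tau)^2$ for a forest.

The first constant is attained when there is neither censoring nor a covariate effect. Proposition 2 shows that the second is sharp.

### 3.3 Triple robustness

**Theorem 4.** *Under Condition 1, the output of Algorithm 1 satisfies*

$$
\mathbb P\{T>q_{\hat\jmath}(X)\}\ge1-\tau-\frac1h\sqrt{\frac{2\log J}{N}}
-\frac3h\,\mathbb E\min\big\{\|\hat S_X-S_X\|,\ \|\hat G_X-G_X\|,\ \|\hat H_X-H_X\|\big\}.
$$

Both fitted curves may be wrong, provided their product is right. Since the minimum is inside the expectation, a different one of the three may be accurate in different regions of covariate space.

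For the forest of Section 2.1 the last expectation is at most $\varepsilon$. Calibration thus restores the nominal level from consistency for $Y$ alone.

## 4 Examples

The following examples are derived analytically.

### 4.1 A covariate that every blind forest misses

Let $X$ be uniform on $[0,1]^p$. In model $j$, the times $T$ and $C$ are conditionally exponential with rates $X^{(j)}$ and $1-X^{(j)}$. Then $Y$ is standard exponential and independent of $X$.

**Proposition 1.** *Consider any sequence of blind forests satisfying Condition 2 with $\eta\to0$ and $d/p\to0$. There are indices $j=j_n$ such that, in model $j$, we have $\varepsilon\to0$ and, in probability,*

$$
\hat S_X(t)\to e^{-t/2},\qquad \hat G_X(t)\to e^{-t/2},\qquad \hat q(X)\to2a .
$$

The true quantile is $a/X^{(j)}$, so the forest is inconsistent in a smooth model with one relevant covariate. Of the three errors in Theorem 4, only the last vanishes. The coverage nevertheless tends to

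$$
\int_0^1e^{-2au}\,du=(1-\tau)\frac{\sinh a}{a}>1-\tau .
$$

For $\tau=0.1$ this is about $0.902$. The bound $2a$ is twice the one obtained by treating $Y$ as uncensored.

### 4.2 Two valid trees can make an invalid forest

**Proposition 2.** *For every $\tau\in(0,1)$ and $\zeta>0$, there are a law satisfying Condition 1, with $p=2$ and $H_x(t)=e^{-t}$, and a blind forest of two trees such that $\xi\to0$ and*

$$
\limsup_{n\to\infty}\mathbb P\{T>\hat q(X)\}\le(1-\tau)^2+\zeta .
$$

By Theorem 3, either tree alone has asymptotic coverage at least $1-\tau$. The loss comes entirely from averaging their weights.

### 4.3 CART in high dimensions

Theorem 1 shows that equal means do not suffice in general. They do suffice when the laws of $Y$ are stochastically ordered, and this gives a guarantee for the usual greedy splits.

**Proposition 3.** *Assume Condition 1 and the following.*

- *$Y\le1$, and every $H_x$ is $\lambda$-Lipschitz in $t$.*
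- *For all $x$ and $z$, either $H_x\le H_z$ everywhere or $H_z\le H_x$ everywhere.*
- *$\mu(x)=\mathbb E(Y\mid x)$ is a sum of univariate functions whose total variations add up to at most $\Gamma$.*

*Then the CART tree of depth $d$ grown on $(X_i,Y_i)_{i\le n}$ satisfies, with $L=2^d$,*

$$
\varepsilon\le6\eta+\lambda^{1/2}\Big(\frac{2\Gamma^2}{d+3}+18\eta\Big)^{1/4}.
$$

Keep $\lambda,\Gamma,r,h$ fixed, with $H_x(r)\ge h$. If $d\to\infty$ and $d2^d\log(np)/n\to0$, then $\hat q\wedge r$ has coverage at least $1-\tau-o(1)$. Such a depth exists whenever $\log p=o(n)$. The conclusion is uniform over all measurable functions $\mathbb P(\delta=1\mid X,Y)$, which may depend on every covariate.

## 5 Discussion

Growing trees without the censoring indicator can destroy consistency. It preserves a one-sided guarantee, provided the trees learn the whole law of the observed time. That law is therefore a third route to valid lower bounds, alongside the survival and censoring laws. It is the only one of the three that can be fitted and checked by methods for uncensored data.

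The guarantees are marginal over $X$, and they use continuity of time. To see why continuity matters, let $Y$ have discrete hazard $1/2$ at times 1 and 2 in each of two equal groups. In one group, exits at time 1 are events and exits at time 2 are censorings. In the other group the roles are reversed. Survival beyond time 2 is $1/2$, but the pooled Kaplan–Meier limit is $9/16$.

Several questions remain open. The example of Proposition 2 has very heavy censoring, and we do not know the sharp forest constant under a fixed lower bound on $H_x(\hat q(x))$. Theorem 2 is a population statement about one leaf, and we have no forest analogue. We do not claim that the remainders in Theorem 3 are optimal, and we have not treated the nearest-neighbor version of $\hat G$.

## References

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.

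Bladt, M., Henzi, A., van den Heuvel, B. and Ziegel, J. (2026). Survival isotonic distributional regression. arXiv:2608.02914.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Candès, E. J., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. *J. R. Stat. Soc. B* 85.

Cui, Y., Zhu, R., Zhou, M. and Kosorok, M. (2022). Consistency of survival tree and forest models: splitting bias and correction. *Statist. Sinica* 32.

Farina, R., Tchetgen Tchetgen, E. J. and Kuchibhotla, A. K. (2025). Doubly robust and efficient calibration of prediction sets for right-censored time-to-event outcomes. arXiv:2501.04615.

Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. *J. Amer. Statist. Assoc.* 94.

Hothorn, T., Lausen, B., Benner, A. and Radespiel-Tröger, M. (2004). Bagging survival trees. *Stat. Med.* 23.

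Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* 119. arXiv:2104.13881.

Li, A. H. and Bradic, J. (2019). Censored quantile regression forests. arXiv:1902.03327.

Li, A. H. and Bradic, J. (2020). Censored quantile regression forest. *AISTATS*. arXiv:2001.03458.

Link, W. A. (1989). A model for informative censoring. *J. Amer. Statist. Assoc.* 84.

Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci.* 73.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*. Birkhäuser.

Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* 14.

Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. arXiv:2412.09729.

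Slud, E. V. and Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. *Biometrika* 70.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci.* 72.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

Wang, Y., Levis, A. W., Yang, S. and Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.

Zhou, S. and Peng, L. (2024). Global censored quantile random forest. arXiv:2410.12209.

## 6 Appendix

### Proof of Theorem 1

*Sufficiency and (5).* Under (ii), a homogeneous leaf has $H_x=H$, and (4) gives (i).

Put $\ell=-\log H(q)$. Then $0\le\Lambda_X(q)\le\ell$ and $\mathbb E\Lambda_X(q)=a$. The chord inequality $e^{-u}\le1-(1-e^{-\ell})u/\ell$ on $[0,\ell]$ gives the upper bound in (5).

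For equality, let $Y$ be standard exponential and independent of $X$, and take any $q=\ell\ge a$. The lower bound is attained if $\delta$ is Bernoulli$(a/\ell)$ independently of $(X,Y)$. The upper bound is attained if $\delta$ is a function of $X$ with mean $a/\ell$.

*Necessity.* Suppose admissible laws $P_0,P_1$ agree on $\mathcal R$, but $c_0=H_0(s)$ and $c_1=H_1(s)$ differ for some $s$. Let $X\in\{0,1\}$ with $\mathbb P(X=0)=\pi\in(0,1)$, and put $\bar c=\mathbb Ec_X$. Fix $\rho>\tau\bar c/(1-\tau)$.

For small $\omega>0$, give $(Y,\delta)$ the following law conditionally on $X=j$:

$$
\omega P_j+(1-\omega-\omega\rho)Q_0+\omega\rho\,Q_1 .
$$

Under $Q_0$, $Y$ is uniform on $(s,s+\omega)$ and $\delta=0$. Under $Q_1$, $Y$ is uniform on $(s+\omega,s+2\omega)$ and $\delta=1$. This leaf is $\mathcal R$-homogeneous.

Fix $v\in[0,1)$ and put $t_v=s+\omega+v\omega$. We evaluate the integral (2) at $t_v$ in group $j$. The probability of being at risk is at least $1-\omega$ on $[0,s]$, and at least $\omega\rho(1-v)$ on $[s,t_v]$. Hence events from $P_j$ contribute at most

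$$
\frac{\omega}{1-\omega}+\frac{H_j(s)-H_j(s+2\omega)}{\rho(1-v)},
$$

which tends to 0 with $\omega$. Events from $Q_1$ contribute

$$
\int_0^v\frac{\rho\,du}{H_j(t_u)+\rho(1-u)}\longrightarrow-\log\Big(1-\frac{\rho v}{\rho+c_j}\Big).
$$

The pooled law has the same form, with $\pi P_0+(1-\pi)P_1$ in place of $P_j$. Therefore

$$
\mathbb P(T>t_v)\to k(v):=1-\mathbb E\frac{\rho v}{\rho+c_X},\qquad
S^{\rm KM}(t_v)\to1-\frac{\rho v}{\rho+\bar c}.
$$

The second limit equals $1-\tau$ at $v^*=\tau(\rho+\bar c)/\rho<1$. Strict convexity of $c\mapsto1/(\rho+c)$ gives $k(v^*)<1-\tau$.

Choose $v_1<v^*<v_2<1$ with $k(v_1)<1-\tau$. For small $\omega$ there is a root $q\in(t_{v_1},t_{v_2})$, and

$$
\mathbb P(T>q)\le\mathbb P(T>t_{v_1})<1-\tau .
$$

So (i) fails.

*Equal means.* Let $Y$ be uniform on $(0,3)$ under $P_0$ and uniform on $(1,2)$ under $P_1$, with $\delta=0$. Take $s=2$. Then $c_1=0$, so $k(v)\le\pi+1-v$. Choose $\pi$ small, then $\rho$ so that $v^*$ is close to 1, then $v_1$ close to $v^*$, and finally $\omega$ small. The coverage is then as small as desired. $\square$

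### Proof of Theorem 2

Write $F$ for the common value of $F_x$. Since $F$ is dominated by the atomless law of $Y$ given $x$, we have $H_x>0$ $F$-almost everywhere. Define

$$
z_x=\frac1a\int_0^q\frac{H_x}{\bar H^2}\,dF\in(0,\infty).
$$

Because $\int_0^qdF/\bar H=a$, we have $\mathbb Ez_X=1$. The Cauchy–Schwarz inequality gives

$$
a^2\le az_x\int_0^q\frac{dF}{H_x}.
$$

By (2), with monotone convergence in the case $H_x(q)=0$,

$$
S_x(q)\le\exp\Big(-\int_0^q\frac{dF}{H_x}\Big)\le e^{-a/z_x}.
$$

Let $\varphi(z)=z/(ea)$ for $z\le a$ and $\varphi(z)=e^{-a/z}$ for $z\ge a$. Since $ue^{-u}\le1/e$, we have $e^{-a/z}\le\varphi(z)$ for all $z>0$. The two pieces have the same value and slope at $a$, and $e^{-a/z}$ is concave for $z\ge a/2$. So $\varphi$ is concave, and

$$
\mathbb P(T>q)\le\mathbb E\varphi(z_X)\le\varphi(1).
$$

This is the stated upper bound.

For $a\le1$ it is attained when $X$ is constant. For $a>1$, take $z_0=a$ and $z_1\in(0,1)$, and let $X\in\{0,1\}$ satisfy $\mathbb Ez_X=1$. Then $\mathbb P(X=0)=(1-z_1)/(a-z_1)$.

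On $[0,1]$ allow no events, and censor continuously so that $H_j(1)=z_j/a$. After time 1, give $T$ the hazard $z_1/z_j$ and $C$ the hazard $1-z_1/z_j$. For $t>0$,

$$
H_j(1+t)=\frac{z_j}{a}e^{-t},\qquad F_j'(1+t)=\frac{z_1}{a}e^{-t}.
$$

Thus $F_0=F_1$, the pooled hazard is $z_1$, and the root is $q=1+a/z_1$. Since $S_0(q)=1/e$, the coverage is at least $\mathbb P(X=0)/e$. This tends to $1/(ea)$ as $z_1\to0$.

Finally, $1/(ea)>e^{-a}$ for $a>1$ because $e^{a-1}>a$. $\square$

### Two lemmas

Let $P$ be the law of one observation and $P_n$ the empirical law. Given the fitted forest, choose a tree uniformly, choose one of its leaves $A$ with probability $P(A)$, and draw $X$ and $Z$ independently from the covariate law conditioned on $A$.

The pair $(X,Z)$ is exchangeable given the forest. Each coordinate is a new covariate, independent of the training data. For a function $f$ of the covariate, write

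$$
Kf_x=\mathbb E(f_Z\mid X=x,\ \text{data and forest})=\frac1B\sum_{b=1}^B\frac{1}{P(A_b(x))}\int_{A_b(x)}f\,dP .
$$

We use the following standard maximal inequality (Boucheron et al., 2013, Chapter 2). Suppose each of $J$ variables is a centered average of $N$ independent variables with values in $[-c,c]$. Then their maximum has mean at most $c\sqrt{2\log J/N}$.

**Lemma 1.** *Let $W$ be the supremum of*

$$
\sum_A\sup_{t\ge0}|(P_n-P)(X\in A,\ Y>t)|
$$

*over families of at most $L$ disjoint sets $A$, each an intersection of at most $d$ axis-aligned half-spaces. Then $\mathbb EW\le3\eta$. Under Conditions 1 and 2,*

$$
\mathbb E\|\hat H_X-KH_X\|\le6\eta,\qquad\mathbb E\|\hat F_X-KF_X\|\le6\eta .
$$

*Proof.* The variable $W$ is the supremum of $(P_n-P)f$ over the functions

$$
f=\sum_{l=1}^L\sigma_l\mathbb 1(x\in A_l,\ y>t_l),\qquad\sigma_l=\pm1,
$$

where the $A_l$ are disjoint and may be empty. These functions are bounded by 1.

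Axis-aligned half-spaces pick out at most $2p(n+1)$ subsets of $n$ points. The number of restrictions of the functions $f$ to the sample is therefore at most

$$
\big[2(n+1)\{2p(n+1)\}^d\big]^L\le\{2p(n+1)\}^{(d+1)L}.
$$

Symmetrization and the maximal inequality give $\mathbb EW\le2\sqrt2\,\eta\le3\eta$. The same bound holds for the variable $W'$ defined with the events $\{Y\le t,\ \delta=1\}$.

For a leaf $A$ with $P(A)>0$ and any event $E$,

$$
P(A)\,|P_n(E\mid A)-P(E\mid A)|\le|(P_n-P)(A\cap E)|+|(P_n-P)(A)| .
$$

The last term is the case $t=0$ in the definition of $W$. Take suprema in $t$, sum over leaves and average over trees. The two errors in the lemma are then at most $2\mathbb EW$ and $\mathbb E(W+W')$, respectively. $\square$

In particular, $\mathbb E\|H_X-KH_X\|\le\xi$. The next lemma shows that a forest can be accurate for $Y$ only if its leaves are nearly homogeneous on average.

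**Lemma 2.** *Let $D(x,z)=\int|H_x-H_z|\,d(-H_z)$. Then $\mathbb ED(X,Z)\le\sqrt{2\xi}$. For a single tree, $\mathbb ED(X,Z)\le2\xi$.*

*Proof.* For a single tree $KH_X=KH_Z$, and the triangle inequality gives the second claim.

In general, let $U=1-H_X$ and $V=1-H_Z$. These are continuous distribution functions, so integration by parts gives

$$
\int(U-V)^2\,dV=\int U^2\,dV+\int V^2\,dU-\frac23 .
$$

By exchangeability and $\int U^2dU=1/3$, the expectation of the right side is

$$
2\,\mathbb E\int U^2\,d(V-U)=2\,\mathbb E\int(U-V)\,d(U^2)=2\,\mathbb E\int(KH_X-H_X)\,d(U^2)\le2\xi .
$$

The Cauchy–Schwarz inequality completes the proof. $\square$

### Proof of Theorem 3

Put $q(x)=\hat q(x)\wedge r$ and $\phi(u)=1/\max(u,h)$. The function $\phi$ is nonincreasing, $h^{-2}$-Lipschitz and bounded by $1/h$. Define

$$
\tilde\Lambda_x(t)=\int_0^t\phi(H_x)\,dF_x,\qquad g(x)=\tilde\Lambda_x(q(x))\le\frac1h,\qquad v=\mathbb Eg(X).
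$$

*Step 1: the estimating equation bounds the neighbors' average hazard.* Let $t<q(x)$. Then $\hat S_x(t)>1-\tau$, so

$$
\int_0^t\phi(\hat H_x(s-))\,d\hat F_x(s)\le\int_0^t\frac{d\hat F_x(s)}{\hat H_x(s-)}\le-\log\hat S_x(t)<a .
$$

We make three successive replacements on the left.

- Replace $\hat H_x(s-)$ by $H_x(s)$. This costs at most $h^{-2}\|\hat H_x-H_x\|$.
- Replace $\hat F_x$ by $KF_x$. Since $\phi(H_x)$ is continuous and nondecreasing in time, integration by parts bounds the cost by $2h^{-1}\|\hat F_x-KF_x\|$.
- The result is the conditional mean of $\int_0^t\phi(H_x)\,dF_Z$ given $X=x$. Replace $H_x$ by $H_Z$ in it. Since $dF_Z\le d(-H_Z)$, this costs at most $h^{-2}\bar D(x)$, where $\bar D(x)$ is the corresponding conditional mean of $D(x,Z)$.

Letting $t\uparrow q(x)$ gives

$$
K\tilde\Lambda_x(q(x))\le a+R(x), \tag{6}
$$

where

$$
R(x)=h^{-2}\big\{\|\hat H_x-H_x\|+2\|\hat F_x-KF_x\|+\bar D(x)\big\}.
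$$

We may assume $\xi\le1$, since otherwise both claims are trivial. Lemmas 1 and 2 then give $\mathbb ER(X)\le4\xi/h^2$ for a tree and $\mathbb ER(X)\le4\sqrt\xi/h^2$ for a forest.

*Step 2: one tree.* Here $q(X)=q(Z)$. By (6),

$$
v=\mathbb E\tilde\Lambda_Z(q(X))\le a+4\xi/h^2 .
$$

*Step 3: a forest.* If $q(x)\ge q(z)$, then $\tilde\Lambda_z(q(x))\ge g(z)$. Otherwise $\tilde\Lambda_x(q(z))\ge g(x)$. In both cases,

$$
g(x)g(z)\le g(x)\tilde\Lambda_z(q(x))+g(z)\tilde\Lambda_x(q(z)).
$$

Given the data, the forest and the chosen leaf, $X$ and $Z$ are independent and identically distributed. Hence $\mathbb E\{g(X)g(Z)\}\ge v^2$. Exchangeability and (6) give

$$
v^2\le2\,\mathbb E\big[g(X)\{a+R(X)\}\big]\le2av+\frac2h\,\mathbb ER(X).
$$

If $v>2a$, dividing by $v$ yields $v-2a\le\mathbb ER(X)/(ah)$. Since $a\ge\tau$, in every case

$$
v\le2a+\frac{4\sqrt\xi}{\tau h^3}.
$$

*Step 4: from hazard to coverage.* If $H_x(q(x))\ge h$, then $S_x(q(x))=e^{-g(x)}$ by (2). Otherwise let $t_x=\max\{t:H_x(t)\ge h\}<q(x)$. Then

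$$
e^{-g(x)}\le S_x(t_x)=S_x(q(x))+\mathbb P\{t_x<T<q(x)\mid x\},
$$

and the last event implies $T<r$ and $H_x(T)<h$. Taking expectations and applying Jensen's inequality,

$$
\mathbb P\{T>q(X)\}\ge e^{-v}-\beta .
$$

Insert the bounds of Steps 2 and 3, and use $e^{-b-u}\ge e^{-b}-u$ for $b,u\ge0$. $\square$

### Proof of Theorem 4

Condition on the training data. Fix $x$ and $q$ with $\hat H_x(q)\ge h$, and drop the subscript $x$. Let $m=\mathbb E\{\psi(q)\mid X=x\}$, and put $U=S/\hat S$ and $V=G/\hat G$ on $[0,q]$. All integrals below are over $(0,q]$.

We have $dF=-G\,dS$ and $d(1/\hat S)=d\hat\Lambda/\hat S$. Since $S$ is continuous,

$$
m=\hat S(q)\Big\{1-\int\frac{dF}{\hat H}+\int\frac H{\hat H}\,d\hat\Lambda\Big\}
=\hat S(q)\Big\{1+\int V\,dU\Big\}. \tag{7}
$$

Consequently,

$$
m-S(q)=\hat S(q)\int(V-1)\,dU .
$$

The total variations of $U$ and $V$ are at most $2/\hat S(q)$ and $2/\hat G(q)$, and $\hat G(q)\ge h$.

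*The error in $G$.* Since $|V-1|\le\|\hat G-G\|/h$, we obtain $m-S(q)\le2\|\hat G-G\|/h$.

*The error in $S$.* Integration by parts gives

$$
\int(V-1)\,dU=\{V(q)-1\}\{U(q)-1\}-\int\{U(t-)-1\}\,dV(t).
$$

Since $|U-1|\le\|\hat S-S\|/\hat S(q)$ and $|V-1|\le1/h$, we obtain $m-S(q)\le3\|\hat S-S\|/h$.

*The error in $H$.* Put $\kappa=\|\hat H-H\|/h$, so that $|H/\hat H-1|\le\kappa$ on $[0,q]$. In the rest of this step, functions are evaluated at $q$. We have $\hat S\le e^{-\hat\Lambda}$, and therefore $\hat S(1+2\hat\Lambda)\le2$.

If $\kappa\ge1$, the first expression in (7) gives $m\le\kappa\hat S(1+2\hat\Lambda)\le2\kappa$.

If $\kappa<1$, then $H>0$ and $dF=H\,d\Lambda$ on $[0,q]$. Hence

$$
m\le\hat S\{1-(1-\kappa)\Lambda+(1+\kappa)\hat\Lambda\}
=(1-\kappa)\hat S(1+\hat\Lambda-\Lambda)+\kappa\hat S(1+2\hat\Lambda).
$$

Moreover,

$$
\hat S(1+\hat\Lambda-\Lambda)\le\hat Se^{\hat\Lambda-\Lambda}\le S .
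$$

In both cases $m-S(q)\le2\|\hat H-H\|/h$.

*Conclusion.* For every $x$ and every candidate, $m-S_x(q_j(x))$ is at most $3/h$ times the smallest of the three errors.

Next, $\int d\hat\Lambda/\hat H\le\{1/\hat S(q)-1\}/h$, so $|\psi(q)|\le1/h$. By the maximal inequality, the largest excess of a held-out average over its conditional mean has expectation at most $h^{-1}\sqrt{2\log J/N}$. The selected average is at least $1-\tau$. Combining these three facts and taking expectations proves the theorem. $\square$

### Proof of Proposition 1

We use the following continuity property here and in the next proof. Suppose $\|\hat H-H\|+\|\hat F-F\|\to0$, where $(H,F)$ comes from an admissible law with $H(t)>0$. Then

$$
\hat S(t)\to\exp\Big(-\int_0^t\frac{dF}H\Big). \tag{8}
$$

Indeed, $\int_0^td\hat F(s)/\hat H(s-)\to\int_0^tdF/H$ by the first two replacements in Step 1 above. The jumps of this empirical integral vanish uniformly on $[0,t]$, so it differs from $-\log\hat S(t)$ by $o(1)$.

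In every model $H_x(t)=e^{-t}$, so Lemma 1 gives $\varepsilon\le6\eta$. By blindness, the joint law of the partitions and the new covariate $X$ does not depend on $j$.

A leaf restricts at most $d$ coordinates. Hence, for some $j$, the leaf of $X$ in a uniformly chosen tree restricts coordinate $j$ with probability at most $d/p$. On any leaf that does not restrict it, the average of $F_x(t)=x^{(j)}(1-e^{-t})$ is $F^\circ(t)=(1-e^{-t})/2$. Therefore

$$
\mathbb E\|\hat F_X-F^\circ\|\le6\eta+d/p\to0 .
$$

By (8), $\hat S_X(t)\to e^{-t/2}$ in probability for each $t$. The other two limits follow from $\hat S_X\hat G_X=\hat H_X$ and the definition of $\hat q$. $\square$

### Proof of Proposition 2

Fix a large integer $M$ and put $\gamma=2aM/(M+2)$. Let $X$ be uniform on $(0,M^2]^2$, divided into unit cells $(i,j)$ with $1\le i,j\le M^2$.

In cell $(i,j)$, let the hazard of $T$ be 1 on $((i+j-1)\gamma,(i+j)\gamma]$, zero elsewhere on $[0,2M^2\gamma]$, and $1/2$ afterwards. Let the hazard of $C$ be one minus the hazard of $T$. Then $H_x(t)=e^{-t}$.

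The first tree separates the rows, and cuts row $j$ after every $i\equiv j\pmod M$. The second separates the columns, and cuts column $i$ after every $j\equiv i-1\pmod M$. If a leaf contains no training point, use the trivial partition for both trees instead. This event has probability tending to zero. Since $d$ and $L$ are fixed, Lemma 1 gives $\xi\le12\eta\to0$.

Consider a cell with $M\le i,j\le M^2-M$. Both of its leaves consist of $M$ cells. Let $k,k'\in\{1,\dots,M\}$ be its positions in them. Then $k\equiv i-j$ and $k'\equiv j-i+1\pmod M$, so

$$
k+k'=M+1 .
$$

At time $t=(i+j)\gamma$, the first $k$ cells of the first leaf have cumulative hazard $\gamma$, and the others have cumulative hazard 0. The same holds in the second leaf with $k'$. For $x$ in our cell, the Glivenko–Cantelli theorem and (8) give

$$
-\log\hat S_x(t)\to\gamma\,\frac{k+k'}{2M}=a\,\frac{M+1}{M+2}<a .
$$

Also $\hat G_x(t)\ge\hat H_x(t)\to e^{-t}>0$. Thus $\hat q(x)>t$ with probability tending to one, and on that event $S_x(\hat q(x))\le e^{-\gamma}$.

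The excluded cells have total probability at most $4/M$. Hence

$$
\limsup_{n\to\infty}\mathbb P\{T>\hat q(X)\}\le e^{-2aM/(M+2)}+\frac4M .
$$

The right side tends to $e^{-2a}=(1-\tau)^2$ as $M\to\infty$. $\square$

### Proof of Proposition 3

Let $\hat\mu(x)$ be the mean of the $Y_i$ in the leaf of $x$. Theorem 4.2 of Klusowski and Tian (2024) concerns CART grown to depth $d\ge1$, with earlier stopping only at nodes whose inputs or whose responses are all equal. It states that

$$
P_n(Y-\hat\mu)^2\le P_n(Y-f)^2+\frac{\Gamma^2}{d+3}
$$

for every additive $f$ whose components have total variations adding up to at most $\Gamma$. We take $f=\mu$.

Since $0\le\hat\mu\le1$ and $Y=\int_0^1\mathbb 1(Y>t)\,dt$, expanding the square on each leaf gives

$$
(P-P_n)(Y-\hat\mu)^2\le(P-P_n)Y^2+3W .
$$

Taking expectations and using Lemma 1,

$$
\mathbb E\{\hat\mu(X)-\mu(X)\}^2\le\frac{\Gamma^2}{d+3}+9\eta .
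$$

The points $X$ and $Z$ are independent draws from a leaf on which $\hat\mu$ is constant. So $\mathbb E\{\mu(X)-\mu(Z)\}^2$ is at most twice this bound.

The function $|H_x-H_z|$ is $\lambda$-Lipschitz, because both curves are nonincreasing and $\lambda$-Lipschitz. It vanishes at 0 and 1. By stochastic ordering, its integral is $|\mu(x)-\mu(z)|$. The region under its graph contains a triangle of area $\|H_x-H_z\|^2/\lambda$, so

$$
\|H_x-H_z\|^2\le\lambda|\mu(x)-\mu(z)| .
$$

Finally, Lemma 1 and Jensen's inequality give

$$
\varepsilon\le6\eta+\mathbb E\|H_X-H_Z\|\le6\eta+\lambda^{1/2}\big[\mathbb E\{\mu(X)-\mu(Z)\}^2\big]^{1/4},
$$

which is the claim. $\square$
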